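# Beyond Singular Value Thresholding for Low Permutation-rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Balakrishnan and Wainwright showed that an $n\times d$ matrix of bounded permutation rank, with $n\le d$, can be estimated from noisy entries with mean squared error about $n^{-1}$. Their polynomial-time estimator, singular value thresholding, attains only $n^{-1/2}$, however large $d$ is. We give a convex program that attains $n^{-2/3}+d^{-1/2}$ for every fixed permutation rank, up to subpolynomial factors. It attains $n^{-1}+d^{-1/2}$ in cubic loss, or when the entries take finitely many known values. Under the planted clique conjecture, the term $d^{-1/2}$ is unavoidable already at permutation rank two.

These results determine the optimal polynomial-time rate in Frobenius norm for $d\le n^{4/3}$. In the other two settings they determine it at every polynomial aspect ratio, and the computational gap disappears exactly when $d$ reaches $n^2$. We also treat missing entries. The analysis rests on a combinatorial theorem: among slightly more than $m$ vectors of bounded sparsity in $\mathbb R^m$, one is nearly a linear combination of the others with subpolynomial $\ell_1$-norm.

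## 1 Introduction

Noisy matrix completion asks for an estimate of a structured matrix from noisy observations of some of its entries. A recommender system is the standard example. There are $n$ items and $d\ge n$ users, and entry $(i,j)$ of an unknown matrix $M^*\in[0,1]^{n\times d}$ is the probability that user $j$ likes item $i$. Independently for each pair, we observe

$$
Y_{ij}=\begin{cases}1&\text{with probability } pM^*_{ij},\\ 0&\text{with probability } p(1-M^*_{ij}),\\ \tfrac12&\text{with probability } 1-p\quad(\text{no rating}),\end{cases}
$$

where $p\in(0,1]$ is known. We write $s:=np$ for the expected number of ratings per user, and assume $s\ge1$. Entrywise norms of $n\times d$ matrices are normalized:

$$\|A\|_q^q:=\frac1{nd}\sum_{i,j}|A_{ij}|^q,\qquad \langle A,B\rangle:=\frac1{nd}\sum_{i,j}A_{ij}B_{ij}.$$

Thus $\|\widehat M-M^*\|_2^2$ is the usual normalized Frobenius error.

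**Permutation rank:** Following Shah, Balakrishnan and Wainwright [SBW19], let $\mathbb C_{\rm PR}(\rho)$ consist of the matrices in $[0,1]^{n\times d}$ of the form $Q^1+\dots+Q^\rho$, where each $Q^\ell\in[0,1]^{n\times d}$ has monotone rows and columns after its own row and column permutations. Each term represents one feature, which ranks the items and the users. This class contains every matrix in $[0,1]^{n\times d}$ of non-negative rank at most $\rho$.

Our upper bounds hold on a larger class $\mathbb C_{\rm ISO}(\rho)$, in which each $Q^\ell$ need only have monotone columns after its own row permutation. Here each feature ranks the items but need not rank the users.

**The computational gap:** For fixed $\rho$, the minimax Frobenius risk over $\mathbb C_{\rm PR}(\rho)$ is $s^{-1}$ up to logarithms, whereas singular value thresholding (SVT) attains $s^{-1/2}$ [SBW19]. That paper leaves the gap as an open problem.

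Additional users do not help SVT. A triangular zero-one matrix, stretched to size $n\times d$, has $k$th singular value of order $\sqrt{nd}/k$. A threshold of order $\sqrt{d/p}$ therefore keeps about $\sqrt s$ singular values, whatever $d$ is. For $\rho=1$, faster estimators have been obtained by sorting the rows. For $\rho\ge2$ there is no single order to sort by, and to our knowledge the exponent $1/2$ has not been improved.

**Outline and main contributions:** Section 2 gives a polynomial-time estimator that improves on SVT by a polynomial factor, for every fixed $\rho$, as soon as $d/n$ and $s$ are polynomially large. It also gives lower bounds that match in the ranges listed in Corollary 1. No assumption is made on how the $\rho$ rankings are related, and the estimator never computes them. Section 3 states the structural property behind the estimator: the rows of $M^*$ are close in $\ell_1$ to stable signed averages of one another. Section 4 contains the proofs, and Section 5 describes what remains open.

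## 2 Main results on estimating $M^*$

The computational cost of the unknown permutations is governed by

$$\tau:=\max\big\{(ndp^2)^{1/4},\ (dp^2)^{1/2}\big\}.$$

We have $\tau=\sqrt s$ for square matrices, and $\tau=\sqrt d$ when $p=1$.

### 2.1 Computationally efficient estimator

Let $Y':=\frac1pY-\frac{1-p}{2p}\mathbf 1\mathbf 1^T$, which is unbiased for $M^*$. For $r\ge1$, let $\mathcal W_r$ be the convex set of $n\times n$ matrices with

- absolute row sums and absolute column sums at most $1$,
- entries at most $r/n$ in absolute value, and
- nuclear norm at most $r$.

An example is the matrix that averages within $r$ equal groups of rows. Given $\eta>0$, set

$$K:=d^{\eta/12},\qquad R:=\min\{s,\tau\},\qquad \psi(A):=\max_{U\in\mathcal W_R}\tfrac1n\operatorname{tr}(U^TA).$$

We write $\operatorname{off}(A)$ for $A$ with its diagonal set to zero. The estimator has two steps.

*Step 1.* Let $\widehat G$ have minimum trace subject to

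$$\widehat G\succeq0,\qquad \psi\big(\operatorname{off}(\widehat G-Y'Y'^T/d)\big)\le K/R.$$

*Step 2.* Put $r_k:=2^{-k}R$ and $\sigma_k:=\sqrt{r_k/s}$ for $0\le k\le k_*$, where $k_*$ is the first index with $r_k\le s^{1/3}$. Find $W_k\in K\mathcal W_{r_k}$ and $S_k\in\mathbb R^{n\times d}$ such that, with $F_k:=W_kY'+S_k$,

$$\|S_k\|_1\le K/r_k,\qquad \|S_k\|_\infty\le2K,\tag{1a}$$

$$\psi\big((W_k-I)\widehat G+S_kY'^T/d\big)\le K^7/R,\tag{1b}$$

$$\|F_k-F_{k-1}\|_\infty\le K^2\sigma_k\quad\text{for }k\ge1.\tag{1c}$$

The estimate $\widehat M$ is $F_{k_*}$ clipped to $[0,1]$. If $s<d^\eta$, or if a step is infeasible, we output the zero matrix.

Each $F_k$ is a smoothed version of the data plus a sparse correction. Constraint (1b) makes its error nearly uncorrelated with the rows of $M^*$. Constraint (1c) makes successive fits agree up to their noise level.

Both steps are convex programs whose size does not depend on $\rho$. Relaxing the numerical bounds by a factor of two, and minimizing the trace only to within $1$, changes only the constants in our analysis. The ellipsoid method therefore gives a polynomial running time.

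**Theorem 1.** *For every $\rho\ge1$ and $\eta>0$, there is a constant $C$ such that, for all $M^*\in\mathbb C_{\rm ISO}(\rho)$ and all $q\in[2,3]$,*

$$\mathbb E\|\widehat M-M^*\|_q^q\le C\,d^{\eta}\Big(\frac1{s^{q/3}}+\frac1\tau\Big).$$

See Section 4.1 for the proof.

**Finitely many levels:** Suppose that the entries of $M^*$ lie in a known finite set. Rounding $\widehat M$ to this set errs only where $|\widehat M_{ij}-M^*_{ij}|$ is at least half the smallest spacing. The case $q=3$ then gives the Frobenius rate $d^\eta(s^{-1}+\tau^{-1})$. This is the minimax rate, up to the factor $d^\eta$, whenever $\tau\ge s$.

### 2.2 Lower bounds

We use the planted clique conjecture in the following form. Let a random set contain each of $N$ vertices independently with probability at most $N^{-1/2-c}$, where $c>0$ is fixed. The conjecture states that no randomized polynomial-time test distinguishes, with vanishing error, the graph $G(N,\frac12)$ from the same graph with a clique placed on this set.

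**Theorem 2.** *Let $q\in[2,3]$. Below, $c>0$ is a universal constant.*

*(a) Assume the planted clique conjecture, and let $\eta>0$. Let $n\le d$ and $p$ be efficiently computable functions of $d$. No randomized polynomial-time estimator satisfies $\mathbb E\|\widetilde M-M^*\|_q^q\le d^{-1/2-\eta}$ for all large $d$ and all $M^*\in\mathbb C_{\rm PR}(2)$ with entries in $\{\frac12,1\}$.*

*(b) Suppose that each entry of $\widetilde M$ is a polynomial of degree less than $L$ in the observed ratings, with coefficients depending arbitrarily on the set of observed positions. Then*

$$\sup_{M^*\in\mathbb C_{\rm PR}(2)}\mathbb E\|\widetilde M-M^*\|_2^2\ge \frac{c}{L^4\tau}.$$

*(c) Every estimator has worst-case Frobenius risk at least $cs^{-2/3}$ over $\mathbb C_{\rm ISO}(1)$. Its worst-case risk in $\|\cdot\|_q^q$ is at least $c/s$ over the matrices in $\mathbb C_{\rm PR}(1)$ with entries in $\{0,\frac13,\frac23\}$.*

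Combining Theorem 1 with parts (a) and (c) gives the following exponents.

**Corollary 1.** *Assume the planted clique conjecture. Fix $\rho\ge2$ and $\alpha\ge1$, and let $p=1$ and $n=\lceil d^{1/\alpha}\rceil$. Up to factors $n^{\pm\eta}$ with $\eta$ arbitrarily small, the best worst-case risk attainable in polynomial time is as follows.*

| Class | Loss | Optimal polynomial-time rate | Range |
|---|---|---|---|
| $\mathbb C_{\rm PR}(\rho)$ | squared | $d^{-1/2}$ | $\alpha\le4/3$ |
| $\mathbb C_{\rm PR}(\rho)$ | cubic | $n^{-1}+d^{-1/2}$ | all $\alpha$ |
| $\mathbb C_{\rm PR}(\rho)$, entries in $\frac16\mathbb Z$ | squared | $n^{-1}+d^{-1/2}$ | all $\alpha$ |
| $\mathbb C_{\rm ISO}(\rho)$ | squared | $n^{-2/3}+d^{-1/2}$ | all $\alpha$ |

In the second and third rows the minimax rate is $n^{-1}$ up to logarithms, by [SBW19] and part (c). A polynomial gap is therefore present there if and only if $\alpha<2$.

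**Missing entries:** For general $p$, parts (b) and (c) match the Frobenius bound of Theorem 1 over $\mathbb C_{\rm ISO}(\rho)$ for all parameters, and over $\mathbb C_{\rm PR}(\rho)$ whenever $\tau\le s^{2/3}$. Part (b) concerns a restricted model of computation, so it is only evidence of hardness for general algorithms.

**Very elongated matrices:** Known results on list-decodable mean estimation show that the exponent $2/3$ eventually improves over $\mathbb C_{\rm PR}(\rho)$.

**Proposition 1.** *For all $\rho$ and $\eta>0$, there is a constant $C$ such that, if $p=1$ and $d\ge n^C$, a polynomial-time estimator has Frobenius risk at most $Cn^{-1+\eta}$ over $\mathbb C_{\rm PR}(\rho)$.*

**Link to past work:** The class $\mathbb C_{\rm ISO}(1)$ was studied by Flammarion, Mao and Rigollet [FMR19]. For $\rho=1$, estimators that improve on SVT appear in [MPW20, LM20, PCV24], and the last of these is minimax optimal over $\mathbb C_{\rm ISO}(1)$. All three use a single total order on the rows.

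Discarding the diagonal of the Gram matrix is standard in subspace estimation for unbalanced matrices [CLC+21]. Step 1 is a noisy form of minimum trace factor analysis [SCPW12]. Constraints (1b) and (1c) are modeled on the Dantzig selector [CT07] and on Lepski's method [Lep91].

Theorem 2(a) hides one clique among many, a device used in [KVWX23]. Theorem 2(b) applies the method of Schramm and Wein [SW22] to a block prior, as is done for graphons and biclustering in [LG24, EGV25]. Part (c) is standard.

## 3 Properties of permutation-rank models

### 3.1 The rows represent one another

Each row of a matrix in $\mathbb C_{\rm ISO}(\rho)$ has $\rho$ latent coordinates. A nearest neighbor within distance $1/r$ can therefore be expected only when there are about $r^\rho$ rows. The next result shows that signed averages avoid this curse of dimensionality.

**Theorem 3.** *For every $\rho$ and $\gamma>0$, there is a constant $C$ with the following property. If $K\ge Cn^\gamma$, $M\in\mathbb C_{\rm ISO}(\rho)$ and $1\le r\le n$, then some $W\in K\mathcal W_r$ satisfies*

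$$\|M-WM\|_1\le K/r.$$

A spectral projection gives a comparable bound on $\|M-WM\|_2^2$. The two $\ell_1$ bounds in Theorem 3 are what the estimator needs. The bound on the weights allows them to be learned from noisy data, and the bound on the residual allows it to be separated from the noise.

### 3.2 Stable dependencies among sparse vectors

Theorem 3 follows from a statement that does not involve monotonicity. Here $\ell_1$-norms of vectors are not normalized.

**Theorem 4.** *Fix $\rho$ and $\gamma\in(0,1)$, and let $N$ be sufficiently large. Let $(v_j)_{j\in J}$ be vectors in $[-1,1]^m$, each with at most $\rho$ non-zero coordinates, where $mN^\gamma\le|J|\le N$. Then there are an index $j$ and weights $(w_i)_{i\ne j}$ such that*

$$\sum_{i\ne j}|w_i|\le N^\gamma\qquad\text{and}\qquad\Big\|v_j-\sum_{i\ne j}w_iv_i\Big\|_{\ell_1}\le\frac1N .$$

For vectors of the form $e_a-e_b$, this follows from the fact that dense graphs have short cycles, which underlies graph spanners [ADD+93]. For larger $\rho$, dependencies of small support need not exist. Without sparsity the statement fails, since polynomially many random sign vectors require weights of $\ell_1$-norm $m^{1/2-o(1)}$.

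The closest result we know is due to Kelner, Koehler, Meka and Rohatgi [KKMR23]. For any covariance norm, they represent all $\rho$-sparse vectors with logarithmic $\ell_1$-norm using a dictionary of size $O(m^{\rho-1/2})$. Theorem 4 allows larger weights and a small error, but its size exponent does not depend on $\rho$.

## 4 Proofs

We write $c$ and $C$ for positive constants that may change from line to line. Notation introduced within a subsection is local to it.

### 4.1 Proof of Theorem 1

The loss is at most one, so we may assume that $d$ is large and $s\ge d^\eta$. Then

$$K^6\le\sqrt s\le R\le\min\{n,\sqrt{dp}\},\qquad 1\le \tfrac12s^{1/3}\le r_k\le s.$$

The noise $Z:=Y'-M^*$ has independent centered entries, with $|Z_{ij}|\le1/p$ and $\mathbb EZ_{ij}^2\le1/p$. Let $G:=M^*M^{*T}/d$.

The set $\mathcal W_r$ is closed under negation and transposition, and $\mathcal W_r\subseteq\mathcal W_{2r}\subseteq2\mathcal W_r$. If the absolute row and column sums of $B$ are at most $b$, then $\|B\|_{\rm op}\le b$. Hence

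$$B\mathcal W_r\subseteq b\mathcal W_r,\qquad\mathcal W_rB\subseteq b\mathcal W_r,\qquad\psi(BA)\le b\,\psi(A).\tag2$$

Theorem 3, with $\gamma=\eta/24$, applies with the present $K$. Let $W_k^*\in K\mathcal W_{r_k}$ be the matrices it provides for $M^*$, and define

$$S_k^*:=(I-W_k^*)M^*,\qquad \xi:=\max_k\sup_{U\in\mathcal W_{r_k}}\big\|(|UZ|-K\sigma_k)_+\big\|_1 .$$

Absolute values and positive parts are taken entrywise. We need two lemmas.

**Lemma 1.** *We have $\mathbb E\xi\le K/R$. Moreover, with probability at least $1-1/d$,*

$$\psi\big(\operatorname{off}(Y'Y'^T/d-G)\big)\le\frac KR,\qquad\psi(M^*Z^T/d)\le\frac KR,\qquad\|W_k^*Z\|_\infty\le\frac{K^2\sigma_k}3\ \text{ for all }k.$$

**Lemma 2.** *On the event of Lemma 1, we have $\psi(\widehat G-G)\le K^5/R$.*

We work on this event. Its complement adds at most $1/d\le1/R$ to the risk.

*Feasibility.* The pairs $(W_k^*,S_k^*)$ satisfy (1a). They give $F_k=M^*+W_k^*Z$, so (1c) follows from Lemma 1. The matrix in (1b) equals $(W_k^*-I)(\widehat G-G-M^*Z^T/d)$, so (1b) follows from (2) and the two lemmas.

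*Increments.* Take any feasible solution. Append $(W_{-1},S_{-1}):=(W_0^*,S_0^*)$ and define $D_k:=(W_k-I)M^*+S_k$, so that $D_{-1}=0$. For $U\in\mathcal W_R$ and $k\ge-1$, constraint (1b) and Lemma 2 give

$$\big|\langle D_k,UM^*\rangle+\langle S_k,UZ\rangle\big|=\frac1n\Big|\operatorname{tr}\Big(U^T\big[(W_k-I)G+S_kY'^T/d\big]\Big)\Big|\le\frac{2K^7}R.\tag3$$

For $k\ge0$, let

$$U_k:=W_k-W_{k-1},\qquad T_k:=S_k-S_{k-1},\qquad H_k:=D_k-D_{k-1}=U_kM^*+T_k.$$

Then $U_k\in3K\mathcal W_{r_k}$, $\|T_k\|_1\le2K/r_k$, $\|T_k\|_\infty\le4K$ and $\|H_k\|_\infty\le7K$. Applying (3) at levels $k$ and $k-1$, with $U=U_k/(3K)$, yields

$$\|H_k\|_2^2=\langle H_k,U_kM^*\rangle+\langle H_k,T_k\rangle\le\frac{12K^8}R+|\langle T_k,U_kZ\rangle|+|\langle T_k,H_k\rangle|.\tag4$$

The matrix $E_k:=(|U_kZ|-3K^2\sigma_k)_+$ has $\|E_k\|_1\le3K\xi$. Consequently,

$$|\langle T_k,U_kZ\rangle|\le6K^3\sigma_k/r_k+12K^2\xi.$$

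For $k=0$, the last term of (4) is at most $14K^2/R$. Thus $\|H_0\|_q^q\le7K\|H_0\|_2^2\le CK^9(R^{-1}+\xi)$.

For $k\ge1$, we have $H_k=F_k-F_{k-1}-U_kZ$. Constraint (1c) therefore gives $|H_k|\le4K^2\sigma_k+E_k$, and (4) becomes

$$\|H_k\|_2^2\le CK^8\big(\sigma_k/r_k+R^{-1}+\xi\big).$$

At every entry, either $|H_k|\le8K^2\sigma_k$ or $|H_k|\le2E_k$. It follows that

$$\|H_k\|_q^q\le8K^2\sigma_k^{q-2}\|H_k\|_2^2+2(7K)^2\|E_k\|_1\le CK^{10}\big(s^{-q/3}+R^{-1}+\xi\big).$$

The last step uses $\sigma_k\le1$ and $\sigma_k^{q-1}/r_k=\sigma_k^{q-3}/s\le2s^{-q/3}$.

*Conclusion.* We have $F_{k_*}-M^*=\sum_{k=0}^{k_*}H_k+W_{k_*}Z$. Since $\sigma_{k_*}\le s^{-1/3}$,

$$\big\|\min\{1,|W_{k_*}Z|\}\big\|_q^q\le C\big(K^6s^{-q/3}+K\xi\big).$$

After clipping, $|\widehat M-M^*|\le\sum_k|H_k|+\min\{1,|W_{k_*}Z|\}$. This sum has $O(\log d)$ terms, so

$$\mathbb E\|\widehat M-M^*\|_q^q\le CK^{11}(\log d)^3\big(s^{-q/3}+R^{-1}\big).$$

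The theorem follows because $R^{-1}\le s^{-q/3}+\tau^{-1}$. ∎

**Proof of Lemma 1.** The definition of $\mathcal W_R$ gives

$$\psi(A)\le\min\Big\{\max_{a,b}|A_{ab}|,\ \frac Rn\|A\|_{\rm op}\Big\}.$$

Each bound below fails with probability $O(d^{-2})$.

By Bernstein's inequality, all entries of $M^*Z^T/d$ are at most $C\log d/\sqrt{dp}\le C\log d/R$ in absolute value. For the first two probability bounds, it remains to control $\operatorname{off}(ZZ^T/d)$. If $dp^2\ge n$, then $\tau=\sqrt{dp^2}$, and Bernstein's inequality bounds its entries by $C\log d/\tau$.

If $dp^2<n$, we use the matrix Bernstein inequality [Tro12]. It states that independent, centered, symmetric $n\times n$ matrices with $\|B_j\|_{\rm op}\le b$ and $\|\sum_j\mathbb EB_j^2\|_{\rm op}\le v$ satisfy

$$\mathbb P\Big(\Big\|\sum_jB_j\Big\|_{\rm op}\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

Let $z_j$ be column $j$ of $Z$, and put $B_j:=\operatorname{off}(z_jz_j^T)$. Then $\mathbb EB_j=0$, and $\mathbb EB_j^2$ is diagonal with entries at most $n/p^2$. Except with probability $e^{-s/3}$, column $j$ contains at most $2s$ ratings, in which case $\|B_j\|_{\rm op}\le\sum_iZ_{ij}^2\le3n/p$.

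Truncating to this event shifts the mean by at most $d^3e^{-s/3}$, which is negligible. Hence $\|\sum_jB_j\|_{\rm op}\le C\sqrt{nd}\,(\log d)/p$. Since $\tau^2=p\sqrt{nd}$ in this case,

$$\psi\big(\operatorname{off}(ZZ^T/d)\big)\le CR\log d/\tau^2\le C\log d/R.$$

Next, let $w\in\mathbb R^n$ satisfy $\|w\|_{\ell_1}\le1$ and $\max_a|w_a|\le r_k/n$. The sum $w^Tz_j$ has variance at most $\sigma_k^2$, and its terms are bounded by $\sigma_k^2\le\sigma_k$. Thus $\mathbb P(|w^Tz_j|>x\sigma_k)\le2e^{-x/3}$ for $x\ge1$. A union bound gives the claim on $W_k^*Z$.

Finally, the function $\phi(x):=(|x|-K\sigma_k)_+$ is $1$-Lipschitz, and $\mathbb E\phi(w^Tz_j)\le6e^{-K/3}$. Symmetrization and contraction, with independent signs $\varepsilon_j$, give

$$\mathbb E\sup_w\frac1d\sum_j\phi(w^Tz_j)\le6e^{-K/3}+2\,\mathbb E\max_a\Big|\frac1d\sum_j\varepsilon_jZ_{aj}\Big|\le\frac{C\log d}R.$$

Every row of a matrix in $\mathcal W_{r_k}$ is such a vector $w$. Summing over $k$ bounds $\mathbb E\xi$. ∎

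**Proof of Lemma 2.** Let $\Delta:=\widehat G-G$, with diagonal entries $\delta_a$. Since $G$ is feasible in Step 1, we have $\sum_a\delta_a\le0$ and $\psi(\operatorname{off}\Delta)\le2K/R$.

Take $W$ from Theorem 3 with $r=R/(10K^2)$. Let $P$ be the coordinate projection onto $\{a:\delta_a<0\}$, and put $B:=(I-W)^TP(I-W)\succeq0$. Then

$$0\le\operatorname{tr}(B\widehat G)=\operatorname{tr}(BG)+\operatorname{tr}\big((B-P)\operatorname{off}\Delta\big)+\sum_aB_{aa}\delta_a.$$

The first term is at most $n\|(I-W)M^*\|_2^2\le20K^4n/R$. By (2), we have $B-P\in3K^2\mathcal W_R$, so the second term is at most $6K^3n/R$.

If $\delta_a<0$, then $B_{aa}\ge(1-W_{aa})^2\ge0.8$. Otherwise $B_{aa}\le\sum_bW_{ba}^2\le K^2r/n\le0.1$. Because $\sum_a\delta_a\le0$, the third term is at most $-0.35\sum_a|\delta_a|$. It follows that $\sum_a|\delta_a|\le75K^4n/R$, and hence

$$\psi(\Delta)\le\frac{2K}R+\frac1n\sum_a|\delta_a|\le\frac{K^5}R.\qquad∎$$

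### 4.2 Proof of Theorem 2

**Part (a).** Assume $\eta<1/2$, and suppose that such an estimator exists. Cover the rows of a fully observed $d\times d$ matrix by at most $2d/n$ blocks of $n$ rows, and subsample each block at rate $p$. This gives an estimator for the square problem with risk at most $2d^{-1/2-\eta}$.

Let $m:=\lceil d^{1/2+\eta/2}\rceil$ and $k:=d/(2m)$. Take a planted clique instance on $2d$ vertices with inclusion probability $1/(m+1)$, and extract the off-diagonal $d\times d$ block of its adjacency matrix.

Independently declare each row and column *fresh* with probability $(m-1)/(2m)$. Give each fresh row or column a uniform label in $\{2,\dots,m\}$. Overwrite each entry in a fresh row or column: use $1$ if its row and column are both fresh with equal labels, and a fair coin otherwise.

For the analysis, give label $1$ to the non-fresh clique vertices. Give label $0$ to the remaining rows and $-1$ to the remaining columns. The row labels $x_i$ and column labels $y_j$ are independent, and each value in $[m]$ has probability $1/(2m)$. Given the labels, the matrix has independent Bernoulli entries with means

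$$M^*_{ij}=\tfrac12\mathbf 1\{x_i\ge y_j\}+\tfrac12\mathbf 1\{x_i\le y_j\}.$$

This matrix lies in $\mathbb C_{\rm PR}(2)$.

Thresholding the estimate at $3/4$ misclassifies at most $128d^{3/2-\eta}$ entries in expectation. The labels $1,\dots,m$ are exchangeable, so the expected number of mistakes in rows with label $1$ is at most $128d^{3/2-\eta}/m=o(k^2)$.

With probability $1-o(1)$, there are $(1+o(1))k$ rows and columns with label $1$, and one such row $i$ has $o(k)$ mistakes. The set $\{j:\widetilde M_{ij}\ge3/4\}$ then has at least $k/2$ vertices and edge density at least $3/4$ in the original graph. By a union bound, $G(2d,\frac12)$ contains such a set with probability $o(1)$. Checking all rows $i$ gives a test that contradicts the conjecture.

**Part (b).** We use the bound of Schramm and Wein [SW22] for binary observations; see also [LG24, Proposition 1]. Suppose that the observations are conditionally independent Bernoulli variables with random means $X_e\in[\frac13,\frac23]$. Then every polynomial $g$ of degree less than $L$ satisfies

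$$\mathbb E(g-x)^2\ge\mathbb Ex^2-\sum_{|A|<L}9^{|A|}\,\kappa\big(x,(X_e)_{e\in A}\big)^2.\tag5$$

Here $A$ ranges over sets of observations, and $\kappa$ denotes the joint cumulant. The bound is stated there for a target $x$ that is a function of $X$. Applying it to $\mathbb E[x\mid X]$ gives the general case.

Let $m:=\lceil2\tau\rceil$ and $\theta:=1/(6L^2)$. Draw $x_i,y_j\in[m]$ and $u_i,v_j\in\{0,1\}$ independently and uniformly, and set

$$B_{ij}:=(2u_i-1)(2v_j-1)\mathbf 1\{x_i=y_j\},\qquad M^*_{ij}:=\tfrac12+\theta B_{ij}.$$

Then $M^*=Q^1+Q^2$, where

$$Q^1_{ij}=\tfrac12\mathbf 1\{x_i>y_j\}+\Big(\frac{1-2\theta}4+2\theta u_iv_j\Big)\mathbf 1\{x_i=y_j\},$$

and $Q^2$ is obtained by reversing the inequality and replacing $u,v$ by $1-u,1-v$. The matrix $Q^1$ is monotone in the lexicographic orders of $(x_i,u_i)$ and $(-y_j,v_j)$, and similarly for $Q^2$. Hence $M^*\in\mathbb C_{\rm PR}(2)$.

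Apply (5) to $x=B_{11}$, conditionally on the observed positions, and then average over these positions. The subtracted sum becomes

$$\sum_{|A|<L}(9\theta^2p)^{|A|}\kappa_A^2,\qquad \kappa_A:=\kappa\big(B_{11},(B_e)_{e\in A}\big),$$

where $A$ now ranges over subsets of $[n]\times[d]$.

View $A$, together with the edge $(1,1)$, as a bipartite multigraph with $a+1$ rows, $b+1$ columns and $t+1\le L$ edges. By independence and sign symmetry, $\kappa_A=0$ unless this graph is connected and has even degrees. In that case $t\ge2\max\{a,b\}+1$.

The moment of an edge set whose spanning forest has $f$ edges is at most $m^{-f}$ in absolute value. In any partition of the edges, these values of $f$ sum to at least $a+b+1$. The coefficients in the moment formula for $\kappa_A$ have absolute sum at most $L^t$, so $|\kappa_A|\le L^tm^{-(a+b+1)}$.

There are at most $n^ad^bL^{2t}$ sets $A$ with given $(a,b,t)$. Also, the definition of $\tau$ and the assumption $n\le d$ give $n^ad^bp^{2\max\{a,b\}}\le\tau^{2(a+b)}$. The subtracted sum is thus at most

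$$m^{-2}\sum_{t\ge1}\sum_{a,b\ge0}4^{-t}4^{-(a+b)}\le m^{-2}.$$

Since $\mathbb EB_{11}^2=1/m$, every entry of $M^*$ has Bayes risk at least $\theta^2/(2m)\ge c/(L^4\tau)$.

**Part (c).** Split the rows into $r=\lceil s^{1/3}\rceil$ nearly equal groups. For $i$ in group $g$, set $M^*_{ij}=\frac13+\frac{g-1+\omega_{gj}}{3r}$, where $\omega_{gj}\in\{0,1\}$. These matrices lie in $\mathbb C_{\rm ISO}(1)$. Flipping one bit changes the law of $Y$ by $O(s/r^3)=O(1)$ in Kullback–Leibler divergence, so Assouad's lemma gives risk at least $c/r^2$.

For the second claim, put $(1+\omega_j)/3$ in the first $\lceil1/p\rceil$ entries of column $j$, and zero elsewhere. Each bit again has bounded divergence, and Assouad's lemma gives $c\lceil1/p\rceil/n\ge c/s$. ∎

### 4.3 Proof of Proposition 1

We use the following consequence of [KSS18] and [DHPT24, Theorem 5.3]. Fix $\theta>0$ and a bound on the sub-Gaussian constant of a distribution $P$ on $\mathbb R^n$. There are a constant $A$ and a polynomial-time algorithm with this guarantee: given $(n/\alpha)^A$ samples from any mixture $\alpha P+(1-\alpha)Q$, it returns a list of polynomial size that, with probability at least $1/2$, contains a point within Euclidean distance $A\alpha^{-\theta}$ of the mean of $P$.

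Group the columns by the integer parts of their sums in $Q^1,\dots,Q^\rho$. There are at most $(n+1)^\rho$ groups. The columns of each $Q^\ell$ are totally ordered entrywise, so two columns of $M^*$ in one group are at Euclidean distance at most $\sqrt\rho$. A random observed column from one group is therefore $O(\sqrt\rho)$-sub-Gaussian. Groups of relative size below $\alpha:=(n+1)^{-\rho-1}$ contain at most a fraction $1/n$ of all columns.

Run the algorithm on $n$ batches of columns drawn with replacement. Merge the lists and clip them to $[0,1]^n$. If $d\ge n^C$ for a large $C$, then no column is drawn twice except with probability $1/n$, and at most a fraction $1/n$ of the columns is drawn. Each large group thus has a list element within $A\alpha^{-\theta}$ of its mean, except with probability $O(1/n)$.

Estimate each undrawn column by the list element nearest to its observation, and each drawn column by zero. The standard bound for least squares over a finite set gives normalized risk $O\big((\alpha^{-2\theta}+\log n)/n\big)$. It remains to take $\theta$ small. ∎

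### 4.4 Proof of Theorem 3

For bounded $n$, take $W=I$. Otherwise assume $\gamma<1$, put $L:=n^{\gamma/4}$, and use Theorem 4 with $N=n$ and exponent $\gamma/4$. Distances between rows are measured in the normalized $\ell_1$-norm.

*One row.* Fix $u\in[1,n]$. As in Chatterjee [Cha15], group the rows of each $Q^\ell$ according to which of $\lceil u\rceil$ equal subintervals of $[0,1]$ contains their average. These rows are totally ordered entrywise, so two rows in one group are within distance $1/u$.

Replace each row by a representative of its group. This shows that row $i$ of $M$ is within $\rho/u$ of $v_i^TA$, where $m=\rho\lceil u\rceil$, $A\in[0,1]^{m\times d}$, and $v_i\in\{0,1\}^m$ has $\rho$ ones.

Let $h:=\lceil mL\rceil\le3\rho Lu$. By Theorem 4, any set of at least $h$ rows contains one that is *represented* by the others. By this we mean that it lies within $3\rho L/u$ of a combination of them with weights of $\ell_1$-norm at most $L$.

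*Many rows.* Consider a group of $g\ge4h$ rows, which we represent one at a time. The *load* of a row is the total absolute weight placed on it so far. Call a row *active* if it has not been represented and its load is below $4L$. While at least $h$ rows are active, represent one of them by the other active rows.

All loads stay below $5L$. The total load is at most $gL$, so at most $g/4$ rows reach load $4L$. Hence at least $g/2$ rows are represented.

Now let $J$ be a set of at least $4h$ rows. Partition it uniformly at random into groups of sizes between $4h$ and $8h$, and run this procedure in each group. At least a third of the rows in $J$ are represented with probability at least $1/4$. Give each such row its expected weight vector, conditionally on being represented.

These weights have error at most $3\rho L/u$, absolute row sums at most $L$, and absolute column sums at most $20L$. Two given rows share a group with probability at most $8h/|J|$, so each weight is at most $32Lh/|J|$ in absolute value.

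*All rows.* If $r>n/(12\rho L)$, let $V:=I$. Otherwise start with $J=[n]$. While $|J|\ge n/r$, apply the preceding step with $u=r|J|/n$, record the weights as rows of $V$, and remove the represented rows from $J$. The step applies because $4h\le12\rho Lr|J|/n\le|J|$. Set the remaining rows of $V$ to zero.

There are $O(\log n)$ rounds. Each contributes at most $3\rho L/r$ to $\|M-VM\|_1$, and the remaining rows contribute at most $1/r$. In both cases, $V$ has absolute row and column sums at most $b=O(L\log n)$, and entries $O(L^2r/n)$.

Finally, set $W:=V^2$. Its absolute row and column sums are at most $b^2$, and its entries are $O(bL^2r/n)$. Its nuclear norm is at most $\sum_{i,a}V_{ia}^2=O(bL^2r)$. Moreover,

$$\|M-WM\|_1\le(1+b)\|M-VM\|_1=O(b^2/r).$$

Since $L^3\log^2n=O(n^\gamma)$, the theorem follows. ∎

### 4.5 Proof of Theorem 4

We first pass to a subfamily in which small sets expand. We then cancel coordinates by repeated averaging, until only an operator of nearly low rank remains. The link between expansion and low rank is in the spirit of [ABS15]. The order of the cancellations resembles the removal of disconnected terms in many-body scattering [Wei64].

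Suppose that the theorem fails along a sequence $N\to\infty$. All objects below depend on $N$, and asymptotic notation refers to this sequence. Write

$$v_j=\sum_{\ell=1}^\rho a_\ell(j)\,e_{y_\ell(j)},\qquad|a_\ell(j)|\le1.$$

The symbols $S$ and $T$ denote non-empty subsets of $[\rho]$, and we abbreviate $\{\ell\}$ to $\ell$.

A *system* on $\Omega\subseteq J$ is a family of partitions $\mathcal P_S$ of $\Omega$ such that $\mathcal P_T$ refines $\mathcal P_S$ whenever $T\subseteq S$. The parts of $\mathcal P_S$ are called *$S$-cells*. A set is *$(S,\beta)$-thin* if it contains at most a fraction $\beta$ of every $S$-cell. Let $\theta:=\gamma2^{-\rho-2}$.

**Lemma 3.** *There are a non-empty $\Omega\subseteq J$, a system on $\Omega$, and a number $\Lambda=N^{o(1)}$ with the following properties.*

1. *The function $y_\ell$ is constant on each $\ell$-cell.*
2. *Every cell has at least $N^{\gamma/2}$ points.*
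3. *For $\beta\le1$, each $(S,\beta)$-thin set is a disjoint union of sets $X_\ell$, $\ell\in S$, where $X_\ell$ is $(\ell,\Lambda\beta^\theta)$-thin.*

Fix this system. Let $E_S$ be the matrix that averages functions on $\Omega$ over $S$-cells, and let $I_X$ be the coordinate projection onto $X$. We use the following terms.

- An *$S$-letter of cost $k\ge1$* is a matrix that is block diagonal over the $S$-cells, whose block on a cell $\Gamma$ has rank at most $k$ and entries at most $k/|\Gamma|$ in absolute value.
- A *word* is a product of one or more letters. Its *type* is the union of their index sets, and its *cost* is the product of their costs.
- A *light sum* is a sum of words with total cost $N^{o(1)}$.
- An *$S$-filter* is a matrix $I_D-\Pi$, where $|\Omega\setminus D|=o(|\Omega|)$ and $\Pi$ is a light sum of words with types contained in $S$.
- An *$S$-bundle of rank $k$* is a subspace $\bigoplus_\Gamma V_\Gamma$ of $\mathbb R^\Omega$, where $\Gamma$ ranges over the $S$-cells and $V_\Gamma\subseteq\mathbb R^\Gamma$ has dimension at most $k$.

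Multiplying a letter by $I_D$ on either side gives a letter of the same cost. Hence a bounded product of $S$-filters is an $S$-filter. A light sum has absolute row and column sums $N^{o(1)}$. The ranges of its leftmost letters lie in $T$-bundles of rank $N^{o(1)}$, one for each index set $T$ that occurs.

Below, $\|f\|$ is the Euclidean norm. The symbol $\approx$ denotes equality up to an error of norm $N^{-\omega(1)}\|f\|$, uniformly in $f$.

**Lemma 4.** *For each $T\subseteq S$, let $\mathcal F_T$ be a $T$-bundle of rank $N^{o(1)}$. Then some $S$-filter $\Phi$ satisfies $\Phi f\approx0$ for all $T\subseteq S$ and all $f\in\mathcal F_T$.*

We first deduce the theorem. Apply Lemma 4 with $S=[\rho]$, where $\mathcal F_\ell$ is spanned by the functions $a_\ell\mathbf 1_\Gamma$ for $\ell$-cells $\Gamma$, and the other bundles are zero. Write $\Phi=I_D-\Pi$, choose $j\in D$, and let $g$ be row $j$ of $\Phi$.

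Each word is bounded entrywise by its cost times a product of averaging matrices. The entries of such a product are at most $N^{-\gamma/2}$. Thus $g_j\ge1/2$ and $\|g\|_{\ell_1}=N^{o(1)}$. Moreover,

$$\sum_{i\in\Omega}g_iv_i=\sum_{\ell}\sum_{\Gamma\in\mathcal P_\ell}\big(\Phi(a_\ell\mathbf 1_\Gamma)\big)_j\,e_{y_\ell(\Gamma)}$$

has $\ell_1$-norm $N^{-\omega(1)}$. The weights $w_i=-g_i/g_j$, extended by zero outside $\Omega$, give a contradiction. ∎

The proof of Lemma 4 uses two further lemmas. A *walk of type $S$* is a product $E_{S_1}\cdots E_{S_k}$, of any length, with $\bigcup_iS_i=S$.

**Lemma 5.** *For every $\kappa>0$, there is a constant $t$ such that, for large $N$, every product of $t$ walks of type $S$ is entrywise at most $N^\kappa E_S$.*

**Lemma 6.** *Let $\mathcal F$ be an $S$-bundle of rank $k\ge1$, and let $\epsilon\in(0,1)$. There are a set $D$ with $|\Omega\setminus D|\le\epsilon|\Omega|$ and an $S$-letter $L$ of cost $2k/\epsilon$ such that $Lf=I_Df$ for all $f\in\mathcal F$.*

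**Proof of Lemma 4.** We use induction on $|S|$, and assume the lemma for all non-empty proper subsets of $S$.

*Step 1: removing proper types.* We claim that, for any bundles as in the lemma, there are an $S$-filter $\Phi$ and light sums $A_T$ of words of type exactly $S$ such that

$$\Phi f\approx A_Tf\qquad\text{for }f\in\mathcal F_T,\ T\subseteq S.\tag6$$

Apply Lemma 6 to each $\mathcal F_T$ with $\epsilon=1/\log N$, obtaining letters $L_T$. Let $D$ be the intersection of the resulting sets. Then (6) holds with $\Phi=I_D$ and $A_T=I_DL_T$, except that the types may be proper subsets of $S$.

List the non-empty proper subsets $S_1,S_2,\dots$ of $S$ in order of non-decreasing size. Suppose that no word in any $A_T$ has a type among $S_1,\dots,S_{i-1}$. The leftmost letters of the words of type $S_i$ have index sets contained in $S_i$. Apply the induction hypothesis to the bundles containing their ranges. This gives an $S_i$-filter $\Phi'$ such that $\Phi'w f\approx0$ for each such word $w$.

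Multiply (6) on the left by $\Phi'$, and discard these words. Every other word becomes a sum of words whose types contain its former type. None of these types is among $S_1,\dots,S_i$. After fewer than $2^\rho$ such steps, only type $S$ remains.

*Step 2: iteration.* For every fixed $h$, we can arrange that each word in (6) is a concatenation of $h$ words of type $S$. Indeed, suppose that this holds for $h$. Apply Step 1 to the bundles containing the ranges of all the leftmost letters, obtaining a filter $\Phi'$ and light sums $A'_{T'}$. If a word $w$ begins with a $T'$-letter, then $\Phi'wf\approx A'_{T'}wf$. Multiplying (6) by $\Phi'$ therefore gives the claim for $h+1$.

*Step 3: removing the remainder.* Fix $\kappa\in(0,1)$. Take $t$ from Lemma 5, put $k:=\lceil\kappa^{-2}\rceil$, and use Step 2 with $h=tk$. Each word is then a product of $k$ segments, each consisting of $t$ words of type $S$.

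A segment of cost $b$ is entrywise at most $bN^\kappa E_S$ in absolute value. On each $S$-cell, its unnormalized Frobenius norm is thus at most $bN^\kappa$. Truncating the singular value decomposition writes it as a matrix of rank at most $\lceil N^{4\kappa}\rceil$ per cell, plus a remainder of operator norm at most $bN^{-\kappa}$.

The whole word differs from the product of its $k$ remainders by a matrix of rank at most $k\lceil N^{4\kappa}\rceil$ per cell. Summing over words gives $A_T=A_T'+A_T''$, where $\|A_T''\|_{\rm op}\le N^{-\kappa k+o(1)}$. The ranges of all the $A'_T$ lie in a single $S$-bundle of rank $N^{4\kappa+o(1)}$.

Apply Lemma 6 to this bundle with $\epsilon=\kappa$, so that $(I_D-L)A'_T=0$. For large $N$, the matrix $(I_D-L)\Phi$ has the form $I_{D'}-\Pi'$, where $|\Omega\setminus D'|\le2\kappa|\Omega|$ and $\Pi'$ is a sum of words with types contained in $S$ and total cost at most $N^{5\kappa}$. Moreover,

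$$\|(I_D-L)\Phi f\|\le N^{5\kappa-1/\kappa}\|f\|\qquad\text{for }f\in\mathcal F_T.$$

This holds for every fixed $\kappa$ once $N$ is large. Letting $\kappa\to0$ sufficiently slowly with $N$ gives the required filter. ∎

**Proof of Lemma 3.** Start with $\Omega=J$. Let $\mathcal P_\ell$ consist of the level sets of $y_\ell$, and let $\mathcal P_S=\{J\}$ for $|S|\ge2$. The average size of an $\ell$-cell is at least $N^\gamma$. We will only delete points and refine partitions, so property 1 is preserved. Put

$$\lambda:=2^{\rho+2}(\log_22N)^{2^\rho}.$$

*Balancing.* In any system, we can keep a fraction at least $1/\lambda$ of the points so that, for each $S$, the sizes of the $S$-cells differ by a factor at most $\lambda$.

To do so, classify points by the dyadic sizes of their cells and keep the largest class. It contains a fraction at least $2^{\rho+2}/\lambda$ of the points. For suitable numbers $n_S$, the original $S$-cells meeting this class have sizes in $[n_S/2,n_S]$, so there are at most $2|\Omega|/n_S$ of them. Repeatedly delete any $S$-cell with fewer than $n_S/\lambda$ remaining points. This removes a fraction at most $2^{\rho+1}/\lambda$ of the original points, and leaves a balanced system.

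*Cores.* In a balanced system, let $b_S$ be the largest size of an $S$-cell. Let $|S|\ge2$, and let $\beta\in[1/N,e^{-\sqrt{\log N}}]$ be a power of two. An *$(S,\beta)$-core* is a non-empty subset $X$ of one $S$-cell such that

- $|X|\le\beta b_S$, and
- for each $\ell\in S$, every $\ell$-cell that meets $X$ contains at least $\beta^\theta b_\ell$ points of $X$.

Choose a maximal disjoint family of cores, of all kinds. If it covers at least half of $\Omega$, then its cores of some one kind $(S,\beta)$ cover a fraction at least $1/\lambda$. Restrict to their union, and refine each $\mathcal P_T$ with $T\subseteq S$ by the partition into these cores. The result is again a system. Balance it and repeat.

Such a round multiplies $b_S$ by at most $\beta$, and increases no $b_T$. Since $1\le\prod_Tb_T\le N^{2^\rho}$, the product of all the values of $\beta$ used is at least $N^{-2^\rho}$. In particular, there are at most $2^\rho\sqrt{\log N}$ rounds.

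Each round multiplies the average size of an $\ell$-cell by at least $\beta^\theta/\lambda^2$. For $\ell\in S$, this follows from the definition of a core. For $\ell\notin S$, it holds because the number of $\ell$-cells does not increase. At termination we therefore have

$$b_\ell\ge N^{\gamma-\theta2^\rho-o(1)}=N^{3\gamma/4-o(1)}.$$

*Termination.* The maximal family now covers less than half of $\Omega$. Delete it, keeping the numbers $b_S$ fixed. No core remains. Then repeatedly delete any $S$-cell with fewer than $b_S/\lambda^2$ remaining points. There were at most $\lambda|\Omega|/b_S$ cells for each $S$, so this removes at most a quarter of $\Omega$. The resulting set is non-empty, and its $S$-cells have sizes in $[b_S/\lambda^2,b_S]$. This proves property 2.

For property 3, put $\Lambda:=2\lambda^2e^{\sqrt{\log N}}$, and let $X$ be $(S,\beta)$-thin. Round $\beta$ up to a power of two $\beta'$. The claim is trivial if $|S|=1$, if $\beta'<1/N$, or if $\beta'>e^{-\sqrt{\log N}}$.

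Otherwise, the intersection of a non-empty subset of $X$ with an $S$-cell has at most $\beta'b_S$ points and is not a core. Hence some $\ell$-cell with $\ell\in S$ contains at least one and fewer than $\beta'^\theta b_\ell$ points of that subset. Starting from $X$, move these points to $X_\ell$ and repeat. Each cell is used at most once, so $X_\ell$ is $(\ell,2\lambda^2\beta^\theta)$-thin. ∎

**Proof of Lemma 5.** We first show by induction on $|S|$ that there are a constant $\delta_S\in(0,1]$ and a number $1\le\Lambda_S=N^{o(1)}$ such that

$$\|BI_X\|_{\rm op}\le\Lambda_S\beta^{\delta_S}\tag7$$

for all walks $B$ of type $S$ and all $(S,\beta)$-thin sets $X$. Neither quantity depends on the length of the walk. Since the transpose of a walk is a walk, (7) also bounds $\|I_XB\|_{\rm op}$.

For a single factor, we have $\|E_SI_X\|_{\rm op}\le\sqrt\beta$. In general all factors are contractions, so we may replace $B$ by its shortest suffix of type $S$. If this suffix has more than one factor, it equals $E_{S'}B'$, where $B'$ has type $T\subsetneq S$ and $S'\cup T=S$.

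Let $X'$ be the union of the $T$-cells in which $X$ has density above $\sqrt\beta$. Then $X\setminus X'$ is $(T,\sqrt\beta)$-thin, the set $X'$ is $(S,\sqrt\beta)$-thin, and $I_{X'}$ commutes with $B'$. Split $X'$ into sets $X_\ell$ by Lemma 3. Then

$$\|E_{S'}B'I_X\|_{\rm op}\le\|B'I_{X\setminus X'}\|_{\rm op}+\sum_{\ell\in T}\|I_{X_\ell}B'\|_{\rm op}+\sum_{\ell\in S\setminus T}\|E_{S'}I_{X_\ell}\|_{\rm op}.$$

A set that is thin in the $\ell$-cells is equally thin in any coarser partition. The induction hypothesis bounds the first two terms, and the single-factor estimate bounds the third. This proves (7).

We now iterate, as in Nash's argument [Nas58]. Work on one $S$-cell $\Gamma$ with its uniform probability measure. Let $f\ge0$ have mean one and $L^2$-norm $h\ge1$. The set $\{f>\sqrt h\}$ has density at most $h^{-1/2}$, so (7) gives

$$\|Bf\|_{L^2}\le\Lambda_Sh^{1-\delta_S/2}+\sqrt h\le2\Lambda_Sh^{1-\delta_S/2}.$$

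The function $Bf$ is again non-negative with mean one. Starting from $f_x:=|\Gamma|\mathbf 1_{\{x\}}$, the norm after $u$ walks is therefore at most $(2\Lambda_S)^{2/\delta_S}N^{(1-\delta_S/2)^u}$. For a large constant $u$, this is at most $N^{\kappa/2}$.

If $B_1$ and $B_2$ are products of $u$ walks each, then

$$|\Gamma|\,(B_1B_2)_{xy}=\langle B_1^Tf_x,B_2f_y\rangle_{L^2}\le N^\kappa.$$

The lemma holds with $t=2u$. ∎

**Proof of Lemma 6.** We treat each cell $\Gamma$ separately. If $|\Gamma|\le2k/\epsilon$, use the orthogonal projection onto $V_\Gamma$ and delete nothing.

Otherwise put $u:=\lfloor\epsilon|\Gamma|/k\rfloor\ge\epsilon|\Gamma|/(2k)$. Regard each point of $\Gamma$ as an evaluation functional on $V_\Gamma$. Among the remaining points, choose a basis of their span with maximal absolute determinant. By Cramer's rule, every remaining point is a combination of this basis with coefficients in $[-1,1]$. Such a basis is called a barycentric spanner [AK08].

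Delete the basis, and perform this operation $u$ times in all. At most $\epsilon|\Gamma|$ points are deleted. For each surviving point $x$, let row $x$ of $L$ be the average of its $u$ representations, and set the other rows to zero. Then $Lf=I_Df$ on $V_\Gamma$.

The bases are disjoint, so the entries of $L$ are at most $1/u\le2k/(\epsilon|\Gamma|)$ in absolute value. Each surviving row depends linearly on the evaluation functional at $x$, so the block has rank at most $k$. ∎

## 5 Discussion and future work

For every fixed permutation rank, additional users can be turned into accuracy that SVT does not attain. Under the planted clique conjecture and with full observation, the computational obstruction is $d^{-1/2}$, governed by the larger dimension, in each setting of Corollary 1.

Three questions remain open. First, we have not determined the Frobenius rate over all of $\mathbb C_{\rm PR}(\rho)$ between $d=n^{4/3}$ and the range of Proposition 1. It lies between $n^{-1}+d^{-1/2}$ and $n^{-2/3}$. Our estimator uses only the rankings of the rows, so by Theorem 2(c) any improvement must also use those of the columns.

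Second, the proof of Theorem 4 gives no useful dependence on $\rho$. A quantitative version would extend the results to growing permutation rank, and might replace $d^\eta$ by a power of $\log d$.

Third, for polynomially small $p$, our matching computational lower bound applies only to low-degree estimators. It would be valuable to derive it from a standard hardness assumption.
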